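\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}

\newtheorem{claim}{\bf Claim}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{rmk}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}

\def\bTheta{\boldsymbol\Theta}
\def\bp{\mathbf p}
\def\bx{\mathbf x}
\def\bb{\mathbf b}
\def\bG{\mathbf G}
\def\bA{\mathbf A}
\def\bW{\mathbf W}
\def\E{\mathbb E}
\def\OPT{\mathrm{OPT}}

\begin{document}
\title{None, One or Many: How Many Labels Are Needed to Learn Wireless Power Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks for power control are trained either to fit labels or to maximize the sum rate directly. Experiments show that adding a few labels to the second approach can help greatly, but existing theory does not say what a label is worth in sum rate.

We study this question for $K$-user interference networks with arbitrary mean gains and independent fading. Without labels, every polynomial-time learner loses a factor $K^{1-\epsilon}$ on some networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We prove that one near-optimal label reduces the loss to $O(\log^2K)$. Fitting the label does not achieve this. Instead, we combine random muting of users with a semi-supervised loss that uses only the label's per-user rates. The guarantee holds in expectation over the muting, at every stationary point, and for any hidden layers. Stochastic gradient descent attains it on unseen channels in polynomial time. Finally, under a standard cryptographic assumption, polynomially many near-optimal labels cannot reduce the worst-case loss below $\Omega(\log K/\log\log K)$. Thus the first label improves the achievable factor from almost linear to polylogarithmic, and further labels leave it polylogarithmic.
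\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.} There are two common ways to train a neural network for interference management. Supervised learning (SL) fits power allocations produced by a solver \cite{sun}. Unsupervised learning (UL) maximizes the weighted sum rate (WSR) itself \cite{liang}.

Song, Sun, Pu, Liu and Hong \cite{song} began a theoretical comparison of the two. They gave a two-user example in which only UL has a bad local solution. They also proposed semi-supervised learning (SSL), which adds the mean square error (MSE) on a few labels to the UL loss. They proved that the stationary points of this loss which fit the labels lie between the solution sets of SL and UL. In their experiments, a small fraction of the labels was enough to match SL. Nguyen et al.~\cite{nguyen} report a similar pattern in other optimization problems: performance rises quickly with the first labels and then levels off.

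An inclusion between sets of stationary points gives no bound on the sum rate, and says nothing about unseen channels. There is also a more basic puzzle. The objective is known, so a learner with unlimited time could produce every label itself. The value of a label must therefore be computational. To measure it, one has to compare all efficient learners that have labels with all efficient learners that do not.

\noindent{\bf Problem Statement and Contributions.} We consider a fixed deployment. Its mean gains, which describe path loss and shadowing, are arbitrary. Its small-scale fading is drawn afresh in every snapshot. The benchmark is the WSR obtained by solving every snapshot to global optimality. How close can an efficient learner come with no label, with one label, and with many?

\noindent\ding{182} Without labels, the worst-case loss factor is at least $K^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Claim~\ref{c:ul}). This is an adaptation of known hardness results. Reusing one globally optimal label can still lose a factor of order $K^{1/4}$ (Claim~\ref{c:copy}).

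\noindent\ding{183} Our main result is an SSL method for which one label suffices to make every stationary point $O(\log^2K)$-optimal (Claims~\ref{c:main} and~\ref{c:opt}). The factor is smaller when the label spreads its rate over many users. It follows that the largest possible gain from instantaneous channel knowledge in power control is $\log^2K$, up to a factor $O(\log\log K)$.

\noindent\ding{184} If subexponentially secure signatures exist, the worst-case loss factor remains $\Omega(\log K/\log\log K)$ with any polynomial number of $(1-o(1))$-optimal labels (Claim~\ref{c:many}).

\noindent{\bf Notations.} Logarithms are natural unless a base is shown. We write $[K]=\{1,\dots,K\}$, $y_+=\max(y,0)$ and $\log^+y=(\log y)_+$. The Kullback--Leibler divergence is denoted by $\mathrm{KL}(\cdot\|\cdot)$. Exponentials and logarithms of vectors act componentwise.

\section{Preliminaries}

There are $K\ge2$ single-antenna links, also called users. A snapshot is a matrix $\bG=(g_{kj})$, where $g_{kj}$ is the power gain from transmitter $j$ to receiver $k$. Noise powers and power budgets are normalized to one. For $\bp\in[0,1]^K$ and weights $w_k>0$, the rates and the WSR are
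\begin{equation}
r_k(\bp;\bG)=\log\Big(1+\frac{g_{kk}p_k}{1+\sum_{j\ne k}g_{kj}p_j}\Big),\qquad R(\bp;\bG)=\sum_{k}w_kr_k(\bp;\bG).
\end{equation}
The benchmark is $\OPT=\E\max_{\bp}R(\bp;\bG)$.

\noindent$\bullet$ {\bf Channel Model:} Snapshots are independent and identically distributed, and satisfy the following.

\begin{assumption}\label{a:fading}
We have $g_{kj}=a_{kj}X_{kj}$, where $\bA=(a_{kj})$ is a fixed nonnegative matrix with positive diagonal. The variables $X_{kj}\ge0$ are independent, and $\E e^{sX_{kj}}\le(1-s)^{-1}$ for all $s<1$.
\end{assumption}

Rayleigh fading, where $X_{kj}$ is exponential with mean one, gives equality. Nakagami fading with $m\ge1$ is covered, since its transform is $(1-s/m)^{-m}$. So is Rician fading with scattered fraction $\beta\in[0,1]$: its transform is $e^y/(1-s\beta)$ with $y=s(1-\beta)/(1-s\beta)$, and $e^y\le1/(1-y)$.

No geometric structure is imposed on $\bA$. We fix a number $\Gamma\ge2$ with $\sum_{j\ne k}a_{kj}\le\Gamma$ for all $k$, and put $M=\lceil\log_2\Gamma\rceil+2$. Our approximation factors depend on $\Gamma$ only through $\log M$, which grows like $\log\log\Gamma$.

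\noindent$\bullet$ {\bf Labels:} A labeler is a possibly randomized map $\bG\mapsto\bar\bp(\bG)\in[0,1]^K$, with no limit on its computation. It has {\it quality} $\alpha$ if $\E R(\bar\bp(\bG);\bG)\ge\alpha\,\OPT$.

\noindent$\bullet$ {\bf Learners:} An {\it efficient learner} is a randomized algorithm that runs in time polynomial in $K$. After training, it receives a fresh snapshot $\bG$ and outputs $\bp$. In our lower bounds the learner also knows $\bA$, and may choose the snapshots to be labeled. It reads gains to polynomially many bits. Rayleigh snapshots rounded in this way can be sampled in polynomial time with total variation error $2^{-K}$. This error is negligible in all our reductions and is omitted.

\section{The Solution Qualities of UL and of Label Fitting}

We first record the limit of training without labels. It holds for every architecture, loss and optimizer.

\begin{claim}\label{c:ul}
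Fix $\epsilon\in(0,1)$. Suppose that an efficient learner uses no labels and achieves $\E R\ge K^{-1+\epsilon}\,\OPT$ on all sufficiently large Rayleigh networks with $w_k=a_{kk}=1$ and $a_{kj}\in\{0,K^5\}$ for $k\ne j$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{claim}

The proof, in Appendix~\ref{app:ul}, checks that the independent set reduction of Luo and Zhang \cite{luo} survives fading, and then applies \cite{hastad,zuckerman}. The claim also covers labels that the learner could compute in polynomial time, such as those from polynomially many WMMSE iterations \cite{shi}.

Now suppose that one snapshot has been solved exactly. The mean gains do not change, so one might hope to reuse the solution. This fails even when all links are statistically identical.

\begin{claim}\label{c:copy}
Consider the Rayleigh network with $w_k=1$, $a_{kk}=1/K$ and $a_{kj}=K^{1/4}$ for $k\ne j$. With probability $1-o(1)$ over a snapshot $\bar\bG$, every maximizer $\bar\bp$ of $R(\cdot;\bar\bG)$ satisfies $\E_{\bG}R(\bar\bp;\bG)=O(K^{-1/4})\,\OPT$.
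\end{claim}

The proof is in Appendix~\ref{app:copy}.

\begin{rmk}
An optimal label exploits the fading in its own snapshot. It activates users whose mutual interference happens to be in a deep fade, and these users collide in the next snapshot. The constant policy $\bar\bp$ has zero MSE on the label, so zero MSE does not imply a polylogarithmic guarantee.
\end{rmk}

\section{A Semi-Supervised Approach with One Label}\label{sec:ssl}

Let $(\bar\bG,\bar\bp)$ be one labeled snapshot, with $\bar\bp\ne\mathbf 0$. Define its value and its {\it rate shares} by
\begin{equation}
V=R(\bar\bp;\bar\bG),\qquad \pi_k=w_kr_k(\bar\bp;\bar\bG)/V.
\end{equation}
Let $S=\{k:\pi_k>0\}$. Sort the shares as $\pi_{(1)}\ge\dots\ge\pi_{(K)}$, and put
\begin{equation}
\ell_n=\log(eK/n),\qquad \Lambda=\sum_{n=1}^K\pi_{(n)}\ell_n .
\end{equation}
Then $1\le\Lambda\le\log(eK)$. The method uses the label only through $\pi$, and uses $\bA$ only through the bound $\Gamma$.

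\subsection{Neural Network Structure}

Before training, draw a set $T\subseteq S$ by keeping each user independently with probability
\begin{equation}\label{eq:theta}
\theta=\frac1{136(\Lambda+\log M)} .
\end{equation}
Users outside $T$ are muted. If $T$ is empty, nobody transmits. Otherwise the network with parameters $\bTheta=(\omega,\bW,\bb)$ outputs
\begin{equation}\label{eq:net}
\bx=\bW\phi_\omega(\bG)+\bb\in\mathbb R^T,\qquad p_k(\bTheta;\bG)=\frac{e^{x_k}}{\|e^{\bx}\|_q}\quad(k\in T),\qquad q=\log_2K.
\end{equation}
The output is always feasible. The map $\phi_\omega$ represents the hidden layers. It is arbitrary, subject to $\E\|\phi_\omega(\bG)\|_2<\infty$.

\subsection{The Training Problem}

Let $\pi^T$ be the restriction of $\pi$ to $T$, normalized to sum to one. Let $\rho_k(\bTheta;\bG)=w_kr_k/R$ be the rate shares produced by the network on $\bG$. We minimize
\begin{equation}\label{eq:loss}
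f_{\rm SSL}(\bTheta)=\E_{\bG\sim\mathcal D}\Big[-\log R\big(\bp(\bTheta;\bG);\bG\big)+\mathrm{KL}\big(\pi^T\,\|\,\rho(\bTheta;\bG)\big)\Big].
\end{equation}
Here $\mathcal D$ is either the true law of a snapshot, or the empirical law of $N\ge1$ unlabeled snapshots drawn independently of the label and of $T$. We write $R_{\mathcal D}(\bTheta)$ for the average WSR under $\mathcal D$. It is the test WSR in the first case and the training WSR in the second.

As in \cite{song}, the loss is an unsupervised term plus a supervised regularizer. Our regularizer compares rate shares in place of powers, and it applies the single label to all the unlabeled snapshots.

\subsection{Main Results}

\begin{claim}\label{c:main}
Suppose Assumption~\ref{a:fading} holds. With probability at least $1-K^{-5}/200$ over $\bar\bG$, the following statements hold for every label $\bar\bp\ne\mathbf 0$, with
\[
\kappa=136^2e^3\,\Lambda(\Lambda+\log M).
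\]
\begin{itemize}
\item For each $T$ and each training set, let $\bTheta$ be any point with $\nabla_{(\bW,\bb)}f_{\rm SSL}(\bTheta)=\mathbf 0$. Then
\[
\E R_{\mathcal D}(\bTheta)\ge V/\kappa .
\]
\item Fix hidden layers with $\|\phi_\omega\|_2\le1$. Starting from $(\bW,\bb)=\mathbf 0$, run stochastic gradient descent (SGD) for one pass over $N\ge4K\log^2\Gamma$ unlabeled snapshots, with stepsize $\frac12\sqrt{K/N}\log\Gamma$. The averaged iterate has expected WSR at least $V/(e\kappa)$ on a fresh snapshot.
\end{itemize}
The expectations are over $T$ and the unlabeled snapshots.
\end{claim}

\noindent{\it Proof Outline.} The full proof is in Appendix~\ref{app:main}.

\noindent{\bf Step 1.} For each pair of users we define a number $u_{kj}\ge0$ that measures how much the label relies on a fade from $j$ to $k$. Within the $n$ users of largest share, taken at dyadic share levels, these numbers add up to $O(n(\ell_n+\log M))$. The bound holds for all labels at once, which is needed because the label depends on the fading.

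\noindent{\bf Step 2.} A user survives the muting with probability $\theta$, but a pair survives only with probability $\theta^2$. For each surviving pair we charge $u_{kj}$ to the user with the smaller share. Either the transmitter backs off or the receiver accepts the extra interference. This gives a constant output with a small value of \eqref{eq:loss}.

\noindent{\bf Step 3.} The regularizer cancels the nonconvex term of the loss, so \eqref{eq:loss} is convex in $(\bW,\bb)$. Every stationary point therefore has loss at most that of the constant output. A tangent inequality converts the loss bound into a WSR bound. \qed

\medskip
We next compare with the global optimum.

\begin{claim}\label{c:opt}
There is an absolute constant $c>0$ for which the following hold.
\begin{itemize}
\item Suppose that Assumption~\ref{a:fading} holds, that $\Gamma\le2^K$, and that the single label comes from a labeler of quality $\alpha$. In both parts of Claim~\ref{c:main}, the WSR averaged also over the labeled snapshot is at least
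\[
c\,(\alpha-1/K)\,\OPT/\log^2K .
\]
\item On the Rayleigh network with $w_k=1$, $a_{kk}=1/K$ and $a_{kj}=1$ for $k\ne j$, every fixed $\bp$ has
\[
\E R(\bp;\bG)=O(\log\log K/\log^2K)\,\OPT .
\]
\end{itemize}
\end{claim}

The proof is in Appendix~\ref{app:opt}. The architectures in \eqref{eq:net} include $\phi_\omega=0$. By the second part, the factor $\log^2K$ in the first part is therefore sharp up to $O(\log\log K)$.

\subsection{Discussion of Claims \ref{c:main} and \ref{c:opt}}

\noindent{\bf Comparison of UL and SSL:} The networks in Claim~\ref{c:ul} allow $\Gamma=K^6$, so Claim~\ref{c:opt} applies to them. On this family, one optimal label improves the factor from $K^{1-\epsilon}$ to $O(\log^2K)$. For this level of accuracy, the hard search is needed only once per deployment.

\noindent{\bf Spatial Reuse:} Suppose that no share exceeds $1/s$, for an integer $s$. Then $\Lambda\le s^{-1}\sum_{n\le s}\ell_n\le2+\log(K/s)$. If $s$ is a constant fraction of $K$, we get $\kappa=O(\log M)$, with no further dependence on $K$.

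\noindent{\bf The Value of Channel Knowledge:} Taking $\phi_\omega=0$ shows that every network in the first part of Claim~\ref{c:opt} satisfies
\[
\E\max_{\bp}R(\bp;\bG)\le O(\log^2K)\,\max_{\bp}\E R(\bp;\bG).
\]
The closest results known to us are the following. Ebrahimi et al.~\cite{ebrahimi} found the $\log K$ throughput scaling for identically distributed Rayleigh gains. Dams et al.~\cite{dams} and Halld\'orsson and Tonoyan \cite{ht} compare link scheduling with and without Rayleigh fading, for schedules that do not observe the fading. The paper \cite{ht} also studies the gain from observed random shadowing in geometric networks. The bound above allows arbitrary mean gains and weights, and continuous powers chosen after the fading is seen.

\noindent{\bf Earlier Techniques:} Concavity of the logarithm of a rate in the logarithms of the powers is known \cite{papa}. The cancellation in Step~3 is the free energy identity behind the EM algorithm \cite{neal}. Random thinning followed by conflict resolution is a standard tool in scheduling; see \cite{hkv}. What is new is the transfer in Steps 1 and 2, which shows that the shares of one snapshot are good training weights for all other snapshots.

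\section{The Value of Additional Labels}

Can more labels bring the factor down to a constant? We show that they cannot, under the following assumption. It follows from the existence of subexponentially hard one-way functions \cite{rompel}.

\begin{assumption}\label{a:sig}
There exist $\tau>0$ and a polynomial-time digital signature scheme, with deterministic verification and perfect correctness, that has the following property. For all large security parameters $\lambda$, an algorithm with running time $2^{\lambda^\tau}$, given the verification key and a signing oracle, produces a valid signature on an unqueried message with probability at most $2^{-\lambda^\tau}$.
\end{assumption}

\begin{claim}\label{c:many}
Suppose Assumption~\ref{a:sig} holds. For every efficient learner there are arbitrarily large Rayleigh networks, with $w_k=1$ and $\Gamma=K^6$, and labelers of quality $1-O(1/\log K)$, for which the learner achieves only
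\[
\E R=O\Big(\frac{\log\log K}{\log K}\Big)\,\OPT .
\]
The learner may request polynomially many labels adaptively before it sees the test snapshot.
\end{claim}

\noindent{\it Proof Outline.} The full proof is in Appendix~\ref{app:many}. The links are placed on a tree with $L=\Omega(\log K/\log\log K)$ levels of equal value. At each node, the choice of active links spells a message. Choosing the links with the best fading gains a factor of order $\log K$. Through interference, the subtrees of a node check a proof that its message is signed.

The labeler holds the signing key, so it collects the fading gain on all $L$ levels. The learner can only reuse old messages. If it changes some fraction of an old message, it loses a proportional fraction of the subtrees. In total it collects the fading gain on only $O(1)$ levels. \qed

\medskip
Signatures were used to prove hardness of learning in \cite{ak}, and were combined with probabilistically checkable proofs in \cite{uv}. The conflict graph follows \cite{fglss}. The tree is the additional ingredient. It makes the argument work when the graph is fixed and the only fresh randomness is independent fading.

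\begin{rmk}\label{r:tight}
If only the direct links fade, the two bounds nearly meet. In that case Lemma~\ref{l:transfer} holds with all $u_{kj}=0$. The proof of Claim~\ref{c:main} then works with $\theta=1$ and gives the factor $O(\log K)$. The proof of Claim~\ref{c:many} is unchanged. So for any number of labels from one to polynomially many, the worst-case factor lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$.
\end{rmk}

\section{Conclusion}

In a fixed fading network, the first near-optimal label improves the worst-case factor of efficient learning from $K^{1-\epsilon}$ to $O(\log^2K)$. Polynomially many labels cannot improve it beyond $\Omega(\log K/\log\log K)$. The upper bound is unconditional, and the two lower bounds rest on the stated complexity assumptions.

These are asymptotic results. The constant in $\kappa$ is large, so the bound is not informative for a few tens of users, and we report no simulations. The label must come from a snapshot with the same mean gains. Two questions remain open: the exact power of $\log K$ when all links fade, and whether Claim~\ref{c:many} holds for exactly optimal labels.

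\appendices

\section{Proof of Claim \ref{c:ul}}\label{app:ul}

We first collect facts used in all the appendices. Let $X$ be as in Assumption~\ref{a:fading}. Expanding at $s=0$ gives $\E X=1$ and $\E X^2\le2$. Markov's inequality with $s=1/2$ and $s=-1/x$ gives $\Pr(X\ge x)\le2e^{-x/2}$ and $\Pr(X\le x)\le ex$. In particular $X>0$ almost surely, and
\begin{equation}\label{eq:facts}
\E\log^+(1/X)\le\int_0^\infty\min(1,e^{1-y})\,dy=2,\qquad \E\min(1,X)\ge1-\E e^{-X}\ge\tfrac12 .
\end{equation}
By concavity and monotonicity, for $c,y\ge0$,
\begin{equation}\label{eq:scale}
\min(1,c)\log(1+y)\le\log(1+cy)\le\max(1,c)\log(1+y).
\end{equation}

Given a graph $H$ on $[K]$, a {\it conflict network} for $H$ is a Rayleigh network with unit weights, in which $a_{kj}=K^5$ for adjacent $k,j$ and all other cross gains are zero.

\begin{lemma}\label{l:round}
In a conflict network, let $I(\bp)$ consist of the users $k$ with $p_k>0$ and $p_k>p_j$ for every neighbor $j$. Then $I(\bp)$ is an independent set, and for all $\bp$,
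\[
R(\bp;\bG)\le\sum_{k\in I(\bp)}g_{kk}+\Delta(\bG),\qquad\text{where }\ \E\Delta\le2\big(\max_ka_{kk}/K\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Independence is clear, and always $r_k\le g_{kk}$. If $p_k>0$ and $k\notin I(\bp)$, some neighbor $j$ has $p_j\ge p_k$. Then $r_k\le\log(1+g_{kk}/g_{kj})\le(g_{kk}/g_{kj})^{1/2}$. Let $\Delta$ be the sum of the last expression over all ordered adjacent pairs. There are at most $K^2$ pairs, and $\E X^{1/2}\le1$ and $\E X^{-1/2}\le2$. The bound follows.
\end{proof}

Let $H$ have independence number $h$, and take its conflict network with $a_{kk}=1$. Activating a maximum independent set gives $\OPT\ge h(\log2)/2\ge h/3$, by \eqref{eq:facts} and \eqref{eq:scale}. Simulate the learner and let $\bp$ be its output. Since $\sum_k\E(X_{kk}-\log K)_+=1$, Lemma~\ref{l:round} gives
\[
K^{-1+\epsilon}h/3\le\E R\le\E|I(\bp)|\log K+3 .
\]
Suppose that $h\ge K^{1-\epsilon/2}$ and $K$ is large. Then $\E|I(\bp)|\ge2K^{-1+\epsilon/2}h\ge2$. As $|I(\bp)|\le K$, one run gives $|I(\bp)|\ge K^{-1+\epsilon/2}h$ with probability at least $1/K$. The best of $K^2$ runs does so with probability $1-o(1)$. If instead $h<K^{1-\epsilon/2}$, a single vertex meets the same bound.

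We have thus approximated the maximum independent set within $K^{1-\epsilon/2}$ in randomized polynomial time. This task is NP-hard \cite{zuckerman}. \qed

\section{Proof of Claim \ref{c:copy}}\label{app:copy}

With probability $1-o(1)$, we have $\max_k\bar X_{kk}\le1.1\log K$, and at least $K^{0.3}$ users have $\bar X_{kk}\ge0.69\log K$. A pair of these users has both cross gains at most $1/20$ with probability at least $(K^{-1/4}/40)^2$. These events are independent over the $\Omega(K^{0.6})$ pairs, so such a pair exists with probability $1-o(1)$. For large $K$, activating it gives a sum rate of at least
\[
2\log\Big(1+\frac{0.69\log K}{1.05K}\Big)\ge\frac{1.3\log K}K .
\]
In particular, $\OPT=\Omega(K^{-1}\log K)$.

Put $P=\sum_k\bar p_k$. Since $R(\bar\bp;\bar\bG)\le1.1PK^{-1}\log K$, optimality forces $P\ge7/6$. Hence $c_k:=K^{1/4}(P-\bar p_k)$ lies between $K^{1/4}P/7$ and $K^{5/4}$. On a fresh snapshot, the interference at receiver $k$ is $c_k$ times a convex combination of unit exponentials. By convexity,
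\[
\E\frac1{1+\sum_{j\ne k}g_{kj}\bar p_j}\le\E\frac1{1+c_kX}\le\int_0^1\frac{dx}{1+c_kx}+\frac1{1+c_k}\le\frac{1+\log(1+c_k)}{c_k}.
\]
Multiply by $\bar p_k/K$, sum over $k$, and use $\log(1+y)\le y$. This gives $\E_{\bG}R(\bar\bp;\bG)=O(K^{-5/4}\log K)$. \qed

\section{Proof of Claim \ref{c:main}}\label{app:main}

\noindent{\bf Step 1: The reliance of a label on fading.} We begin with one receiver and fixed powers. The next lemma bounds the attenuation needed to bring the mean interference down to twice the realized interference.

\begin{lemma}\label{l:one}
Let $c_j\ge0$ be finitely many constants, let $X_j$ be independent variables as in Assumption~\ref{a:fading}, and put $I=\sum_jc_jX_j$. There are functions $u_j\ge0$ of these variables such that, almost surely,
\[
\sum_jc_je^{-u_j}\le2I,\qquad\text{and}\qquad\E\exp\Big(\frac14\sum_ju_j\Big)\le2 .
\]
\end{lemma}

\begin{proof}
If all $c_j$ vanish, take $u_j=0$. Otherwise $I>0$ almost surely. For $s\ge0$, put
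\[
F(s)=\sum_j\frac{c_j}{1+sc_j},\qquad \Psi(s)=\sum_j\log(1+sc_j).
\]
The function $F$ decreases continuously to zero, and $\Psi$ increases strictly and continuously from zero to infinity. Also $sF(s)\le\Psi(s)$, because $y/(1+y)\le\log(1+y)$. Let $s^*$ be the least $s\ge0$ with $F(s)\le2I$, and set $u_j=\log(1+s^*c_j)$. This gives the first assertion.

Given $x>0$, choose the deterministic $s>0$ with $\Psi(s)=x$. If $\sum_ju_j\ge x$, then $s^*\ge s>0$, and so $2I=F(s^*)\le F(s)$. Therefore
\[
\Pr\Big(\sum_ju_j\ge x\Big)\le e^{sF(s)/2}\,\E e^{-sI}\le e^{\Psi(s)/2-\Psi(s)}=e^{-x/2}.
\]
Integrating this tail bound gives the second assertion.
\end{proof}

Let $Q=\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2\Gamma\rceil\}$, so that $|Q|=M$. For a label $\bar\bp$, let $\tilde p_j$ be the largest element of $Q$ not exceeding $\bar p_j$. Then $\bar p_j\le2\tilde p_j$ whenever $\bar p_j\ge1/\Gamma$. Write $\bar I_k=\sum_{j\ne k}\bar g_{kj}\bar p_j$ for the interference under the label.

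\begin{lemma}\label{l:transfer}
With probability at least $1-K^{-5}/200$ over $\bar\bG$, every label $\bar\bp\ne\mathbf 0$ admits numbers $u_{kj}\ge0$, for distinct $k,j\in S$, such that
\begin{align}
\sum_{j\in S\setminus\{k\}}a_{kj}\tilde p_je^{-u_{kj}}&\le2\bar I_k\qquad(k\in S),\label{eq:ta}\\
\sum_{k\ne j}\min(\pi_k,\pi_j)\,u_{kj}&\le136(\Lambda+\log M),\label{eq:tb}\\
\sum_k\pi_k\bar X_{kk}&\le16\Lambda.\label{eq:tc}
\end{align}
\end{lemma}

\begin{proof}
A {\it configuration} of size $n\ge1$ is a triple $(U,C,\mathbf v)$ with $C\subseteq U\subseteq[K]$, $|U|=n$ and $\mathbf v\in Q^U$. There are at most $\binom Kn(2M)^n\le e^{n\ell_n}(2M)^n$ of them.

Fix a configuration. Put $J_k=U\setminus\{k\}$ for $k\in C$, and $J_k=C$ for $k\in U\setminus C$. For each $k\in U$, apply Lemma~\ref{l:one} to the constants $a_{kj}v_j$ and the variables $\bar X_{kj}$, $j\in J_k$. Let $Z(U,C,\mathbf v)$ be the sum of all the resulting numbers. Different receivers use independent variables, so $\E e^{Z/4}\le2^n$.

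Consider the event that, for every $n\in[K]$,
\begin{enumerate}
\item[(i)] every configuration of size $n$ has $Z\le34n(\ell_n+\log M)$;
\item[(ii)] the $n$th largest of the variables $\bar X_{kk}$ is at most $16\ell_n$.
\end{enumerate}
For a given $n$, the probabilities that (i) and (ii) fail are at most
\[
e^{n\ell_n}(4M)^ne^{-8.5n(\ell_n+\log M)}\qquad\text{and}\qquad e^{n\ell_n}2^ne^{-8n\ell_n}.
\]
Since $\ell_n\ge1$, each is at most $e^{-6n\ell_n}$. Moreover $n\ell_n\ge\log(eK)$. The event therefore fails with probability at most $2K(eK)^{-6}<K^{-5}/200$.

Assume that the event holds, and take any label. The rearrangement inequality and (ii) give \eqref{eq:tc}. For $i\ge0$, define
\[
C_i=\{k:2^{-i-1}<\pi_k\le2^{-i}\},\qquad U_i=C_0\cup\dots\cup C_i .
\]
For each nonempty $C_i$, use the configuration $(U_i,C_i,\tilde\bp|_{U_i})$. A receiver $k\in C_i$ is assigned the sets $U_i\setminus\{k\},C_{i+1},C_{i+2},\dots$, which partition $S\setminus\{k\}$. Thus each ordered pair $(k,j)$ receives exactly one number $u_{kj}$. Summing the first assertion of Lemma~\ref{l:one} over this partition, and using $\tilde p_j\le\bar p_j$, gives \eqref{eq:ta}.

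A pair treated by the $i$th configuration has a member in $C_i$, so $\min(\pi_k,\pi_j)\le2^{-i}$. By (i), and because $\ell_n$ decreases in $n$, the left side of \eqref{eq:tb} is at most
\[
34\sum_{i\ge0}2^{-i}\sum_{n\le|U_i|}(\ell_n+\log M)=34\sum_{n\le|S|}(\ell_n+\log M)\sum_{i:\,|U_i|\ge n}2^{-i}.
\]
The innermost sum starts at the class containing the $n$th largest share, so it is at most $4\pi_{(n)}$. This proves \eqref{eq:tb}.
\end{proof}

From now on, fix $\bar\bG$ in this event and fix the label. Write $\bar r_k=r_k(\bar\bp;\bar\bG)$.

\medskip
\noindent{\bf Step 2: A good constant output.} Given a nonempty $T$, define for $j,k\in T$
\[
\delta_j=\sum_{k\in T:\ \pi_k>\pi_j}u_{kj},\qquad \sigma_k=\sum_{j\in T\setminus\{k\}:\ \pi_j\ge\pi_k}u_{kj},\qquad p_j^\circ=\max\big(\bar p_je^{-\delta_j},\,1/\Gamma\big).
\]
For distinct $k,j\in T$, the number $u_{kj}$ appears in exactly one of $\delta_j$ and $\sigma_k$, and it is charged to a user whose share is $\min(\pi_k,\pi_j)$. Hence $u_{kj}\le\delta_j+\sigma_k$. Also, by \eqref{eq:tb} and \eqref{eq:theta},
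\begin{equation}\label{eq:charge}
\E_T\sum_{k\in T}\pi_k(\delta_k+\sigma_k)=\theta^2\sum_{k\ne j}\min(\pi_k,\pi_j)u_{kj}\le\theta .
\end{equation}

Let $\bTheta^\circ$ have $\bW=\mathbf 0$ and $\bb=\log\bp^\circ$. Its output is $\bp^\circ/\|\bp^\circ\|_q$, whatever the hidden layers are. This point is used only in the analysis. Since $1/\Gamma\le p_j^\circ\le1$,
\begin{equation}\label{eq:norm}
\|\bp^\circ\|_q\le K^{1/q}=2,\qquad\|\bb\|_2\le\sqrt K\log\Gamma .
\end{equation}

Let $\bG$ be a fresh snapshot, and put $I_k=\sum_{j\in T\setminus\{k\}}g_{kj}p_j^\circ$. We have $p_j^\circ\le2\tilde p_je^{-\delta_j}+1/\Gamma$ and $e^{-\delta_j}\le e^{\sigma_k}e^{-u_{kj}}$. The definition of $\Gamma$ and \eqref{eq:ta} then give $\E_{\bG}I_k\le1+4e^{\sigma_k}\bar I_k$. Consequently
\[
2+\E_{\bG}I_k\le4e^{\sigma_k}(1+\bar I_k).
\]
Put $Y_k=(2+I_k)/(2+\E_{\bG}I_k)$, which has mean one. The signal-to-interference-plus-noise ratio (SINR) of user $k$ under $\bTheta^\circ$ satisfies
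\[
\frac{g_{kk}p_k^\circ}{\|\bp^\circ\|_q+I_k}\ \ge\ \frac{a_{kk}X_{kk}\bar p_ke^{-\delta_k}}{2+I_k}\ \ge\ \frac{\bar g_{kk}\bar p_k}{1+\bar I_k}\cdot\frac{X_{kk}}{4e^{\delta_k+\sigma_k}\bar X_{kk}Y_k}.
\]
The first factor on the right is the SINR under the label. By \eqref{eq:scale}, the rate $r_k^\circ$ under $\bTheta^\circ$ therefore obeys
\[
\log\frac{\bar r_k}{r_k^\circ}\le\log4+\delta_k+\sigma_k+\log(1+\bar X_{kk})+\log(1+Y_k)+\log^+\frac1{X_{kk}} .
\]
The last two terms have means at most $\log2$ and $2$, by Jensen's inequality and \eqref{eq:facts}. Jensen's inequality and \eqref{eq:tc} also give $\sum_k\pi_k\log(1+\bar X_{kk})\le\log(17\Lambda)$. Combining these bounds with \eqref{eq:charge}, we obtain
\begin{equation}\label{eq:comp}
\E_{T,\bG}\sum_{k\in T}\pi_k\log\frac{r_k^\circ}{\bar r_k}\ge-\theta\big(\log8+3+\log(17\Lambda)\big)=-\theta\log(136e^3\Lambda).
\end{equation}

\medskip
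\noindent{\bf Step 3: From the loss to the sum rate.} Since $\rho_k=w_kr_k/R$ and $\sum_{k\in T}\pi_k^T=1$, the integrand in \eqref{eq:loss} equals
\begin{equation}\label{eq:identity}
\sum_{k\in T}\pi_k^T\log\frac{\pi_k^T}{w_k}-\sum_{k\in T}\pi_k^T\log r_k .
\end{equation}

\begin{lemma}\label{l:convex}
For each snapshot, \eqref{eq:identity} is a smooth convex function of $\bx$. Its gradient has Euclidean norm at most $\sqrt2$.
\end{lemma}

\begin{proof}
We have $\log r_k=\psi(\log g_{kk}+x_k-h_k(\bx))$, where
\[
\psi(y)=\log\log(1+e^y),\qquad h_k(\bx)=\log\Big(\|e^{\bx}\|_q+\sum_{j\in T\setminus\{k\}}g_{kj}e^{x_j}\Big).
\]
With $r=\log(1+e^y)$, we have $\psi'(y)=(1-e^{-r})/r$. This lies in $(0,1)$ and decreases in $y$, so $\psi$ is increasing and concave. The function $h_k$ is a log-sum-exp of convex functions, so it is convex. Thus $\log r_k$ is concave in $\bx$.

The function $h_k$ is nondecreasing in each coordinate, and $h_k(\bx+c\mathbf 1)=h_k(\bx)+c$. Its gradient is therefore a probability vector. So $\nabla\log r_k$ is a number in $(0,1)$ times the difference of two probability vectors, and has norm at most $\sqrt2$. Averaging with the weights $\pi_k^T$ completes the proof.
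\end{proof}

At $\bx=\mathbf 0$, the expression \eqref{eq:identity} is integrable, by \eqref{eq:facts} and \eqref{eq:scale}. Lemma~\ref{l:convex} and $\E\|\phi_\omega\|_2<\infty$ now show that $f_{\rm SSL}$ is finite, differentiable and convex in $(\bW,\bb)$, for every $\omega$. We claim that both parts of Claim~\ref{c:main} give
\begin{equation}\label{eq:excess}
\E\big[f_{\rm SSL}(\bTheta)-f_{\rm SSL}(\bTheta^\circ)\mid T\big]\le\epsilon,
\end{equation}
with $\epsilon=0$ in the first part, and with $\epsilon=1$ and $\mathcal D$ the true law in the second.

In the first part, $(\bW,\bb)$ is a global minimizer for the given $\omega$, so \eqref{eq:excess} is immediate. For the second part we use the standard SGD bound \cite[Thm.~14.8]{ssbd}. Suppose that the objective is convex and its unbiased gradients have norm at most $\gamma$. After $N$ steps of size $\zeta/(\gamma\sqrt N)$ from zero, the averaged iterate has expected excess loss at most $\zeta\gamma/\sqrt N$ over any point of norm at most $\zeta$. Lemma~\ref{l:convex} and $\|\phi_\omega\|_2\le1$ allow $\gamma=2$, and \eqref{eq:norm} allows $\zeta=\sqrt K\log\Gamma$. Since $N\ge4\zeta^2$, the excess is at most one.

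The point $\bTheta^\circ$ does not depend on the unlabeled snapshots. Hence \eqref{eq:comp} also holds, in expectation over the training set, when $\bG$ is drawn from their empirical law. Multiply \eqref{eq:excess} by $\sum_{k\in T}\pi_k$, which has mean $\theta$. By \eqref{eq:identity} and \eqref{eq:comp}, the rates $r_k$ under $\bTheta$ satisfy
\[
\E\sum_{k\in T}\pi_k\log\frac{r_k}{\bar r_k}\ge\theta\log z,\qquad z:=\frac{e^{-\epsilon}}{136e^3\Lambda},
\]
where the expectation includes $\bG\sim\mathcal D$. Finally, $y\ge z(1+\log y-\log z)$ for all $y>0$. Therefore
\[
\frac{\E R_{\mathcal D}(\bTheta)}V=\E\sum_{k\in T}\pi_k\frac{r_k}{\bar r_k}\ge z(\theta+\theta\log z-\theta\log z)=z\theta=\frac{e^{-\epsilon}}\kappa .
\]
This proves both parts. \qed

\section{Proof of Claim \ref{c:opt}}\label{app:opt}

\noindent\underline{\bf The guarantee.} If $\Gamma\le2^K$, then $M\le K+2\le eK$. Hence $\kappa=O(\log^2K)$, uniformly over labels. It remains to bound the contribution of the exceptional event in Claim~\ref{c:main}.

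Put $R^*=\max_{\bp}R(\bp;\bar\bG)$ and $m_k=w_k\log(1+a_{kk})$. Activating user $k$ alone gives $\OPT\ge m_k/2$, by \eqref{eq:facts} and \eqref{eq:scale}. Also $R^*\le\sum_km_k\max(1,\bar X_{kk})$, so $(\E(R^*)^2)^{1/2}\le2\sqrt3K\,\OPT$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most
\[
2\sqrt3K\,\OPT\,(K^{-5}/200)^{1/2}\le\OPT/K
\]
to $\E V$. Its complement thus contributes at least $(\alpha-1/K)\OPT$, and Claim~\ref{c:main} gives the result.

\medskip
\noindent\underline{\bf The example.} Fix $\bp$ and put $P=\sum_kp_k$. If $P\le2$, then $\E R\le2/K$. If $P>2$, use $1+sp_j\ge(1+s)^{p_j}$ and $e^{-s}\le(1+s)^{-1}$ to get
\[
\E\frac1{1+\sum_{j\ne k}X_{kj}p_j}=\int_0^\infty e^{-s}\prod_{j\ne k}\frac1{1+sp_j}\,ds\le\int_0^\infty(1+s)^{-P}ds=\frac1{P-1}.
\]
So again $\E R\le P/(K(P-1))\le2/K$.

To bound $\OPT$ from below, let $m=\lfloor\log K/(20\log\log K)\rfloor$. With probability $1-o(1)$, at least $\sqrt K/2$ users have $X_{kk}\ge\frac12\log K$. Form $m$ disjoint groups of $\lfloor\sqrt K/(2m)\rfloor$ such users. From each group in turn, choose a user whose cross gains to and from all earlier choices are at most $1/m$.

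Given the earlier choices, each candidate qualifies independently with probability at least $(2m)^{-2m}\ge K^{-1/10}$. So all $m$ choices succeed with probability $1-o(1)$. When only these users transmit, at full power, each has SINR at least $(\log K)/(4K)$. Hence $\OPT=\Omega(\log^2K/(K\log\log K))$. \qed

\section{Proof of Claim \ref{c:many}}\label{app:many}

We use two published tools.

\noindent$\bullet$ {\bf Codes} \cite{justesen}. There is a constant $\eta>0$ such that strings of every length have a binary code of polynomial length, which can be encoded, and decoded from an $\eta$ fraction of errors, in polynomial time. In particular, its relative distance exceeds $\eta$. Repeating codewords preserves these properties.

\noindent$\bullet$ {\bf Assignment testers} \cite{dinur}. There are constants $d$ and $\mu>0$ and a polynomial-time algorithm that converts a satisfiable Boolean circuit into a list of constraints, each on at most $d$ Boolean variables. The variables are the circuit's inputs and some auxiliary variables. Every accepted input can be extended in polynomial time to an assignment satisfying all the constraints. An assignment whose input part has relative Hamming distance $z$ from the accepted inputs violates at least a $\mu z$ fraction of the constraints.

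We also need a maximal inequality. Suppose that each of $Z_1,\dots,Z_n$ is a sum of $B$ independent variables, each stochastically dominated by a unit exponential. Then $\E e^{Z_i/2}\le2^B$, and Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_iZ_i\le2\log n+2B\log2 .
\end{equation}

\medskip
\noindent{\bf Step 1: The network.} Let $t$ be a large integer, and put $B=t^2$ and $\lambda=\lceil t^{2/\tau}\rceil$. Draw a key pair with security parameter $\lambda$. A {\it message} is a tuple $\mathbf y=(y_1,\dots,y_B)$ of symbols $y_s\in\{0,1\}^t$.

Choose a code $E_1$ for symbols and a code $E_2$ for message--signature pairs. Let $\Phi$ be a circuit of size polynomial in $t$ that accepts exactly the inputs $(\xi,\xi')$ of the form
\[
\xi=(E_1(y_1),\dots,E_1(y_B)),\qquad\xi'=E_2(\mathbf y,\mathsf{sig}),
\]
where $\mathsf{sig}$ is a valid signature of $\mathbf y$. By repetition, we make $\xi$ and $\xi'$ equally long. Let $D$ be the number of constraints in the tester for $\Phi$. It is polynomially bounded in $t$, and we may assume $D\ge2$. Put $L=\lfloor t/\log_2D\rfloor$. Then $L\le t$ and $L=\Omega(t/\log t)$, uniformly over keys.

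Take the complete $D$-ary tree with depths $0,\dots,L-1$, and write $|v|$ for the depth of node $v$. Note that $\sum_vD^{-|v|}=L$. Give each node its own copy of the tester's variables, and identify the $D$ edges to its children with its $D$ constraints. A {\it view} at $v$ consists of one satisfying local assignment for each constraint on the path from the root to $v$. Each node has at most $2^{dL}$ views.

There is one link $(v,\beta,s,y)$ for each node $v$, view $\beta$ at $v$, position $s\in[B]$ and symbol $y$. We regard this link as a partial assignment. It assigns $\beta$ to variables of the ancestors of $v$, and it assigns $E_1(y)$ to the $s$th segment of $\xi$ in the copy at $v$. Two links are adjacent if their partial assignments disagree. The number of links satisfies
\[
2^t\le K\le D^L2^{dL}B2^t\le2^{(d+4)t},
\]
so $t=\Theta(\log K)$. We use the conflict network of this graph, with mean direct gain $K^{-1}D^{-|v|}$ for the links at $v$. Write $X(v,\beta,s,y)$ for the direct fading of a link.

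At each node, an independent set uses at most one view, and at most one symbol in each position.

\medskip
\noindent{\bf Step 2: The labeler.} The labeler holds the signing key and processes the tree from the root down. At node $v$, the assignments already made at the ancestors determine a view $\beta$. For each $s$, the labeler picks the symbol $y_s$ that attains
\[
X^*(v,\beta,s)=\max_yX(v,\beta,s,y),
\]
and activates that link at full power. It then signs $\mathbf y$ and extends the resulting input of $\Phi$ to a satisfying assignment at $v$. All other links stay silent. The procedure takes time polynomial in $K$. Comparing gains to $K$ bits of precision changes the estimates below negligibly.

The active links agree with one global assignment, so they do not interfere. The view at $v$ is independent of the fading at $v$. The maximum of $2^t$ independent unit exponentials has mean at least $t\log2$ and second moment $O(t^2)$. Since $\log(1+g)\ge g-g^2/2$, the labeler's expected sum rate is at least
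\begin{equation}\label{eq:labelvalue}
\frac{LB}K(t\log2-1)
\end{equation}
for large $t$.

In the other direction, a union bound shows that $(X^*-t\log2)_+$ is dominated by a unit exponential. Lemma~\ref{l:round} and \eqref{eq:max} give
\[
\OPT\le\frac1K\sum_vD^{-|v|}\,\E\max_\beta\sum_sX^*(v,\beta,s)+\frac2K\le\frac{LB}K\big(t\log2+O(1)\big).
\]
So for every key pair, the labeler has quality $1-O(1/t)$.

\medskip
\noindent{\bf Step 3: The learner cannot use new signed messages.} Let $\mathcal Y$ be the set of messages signed while answering the learner's requests. We may assume that there is at least one request. Then $1\le|\mathcal Y|\le2^{O(t)}$, and given the keys, $\mathcal Y$ is independent of the test snapshot.

Let $\bp$ be the learner's output and put $I=I(\bp)$. The partial assignments in $I$ are consistent. Extend them by zeros to an assignment of all variables. Let $(\xi_v,\xi_v')$ be its input part at $v$, and let $\nu_v$ be the fraction of constraints it violates at $v$.

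Let $\mathcal F$ be the event that some $\xi_v'$ decodes to a validly signed message outside $\mathcal Y$. A forger can build the network from the verification key, run the labeler with its signing oracle, run the learner, and decode every $\xi_v'$. This takes time $2^{O(t)}$, which is less than $2^{t^2}\le2^{\lambda^\tau}$ for large $t$. By Assumption~\ref{a:sig}, $\Pr(\mathcal F)\le2^{-t^2}$, where the probability includes the choice of keys.

Suppose that $\mathcal F$ does not occur. We claim that for each $v$ there is a message $\mathbf y^v\in\mathcal Y$ such that
\begin{equation}\label{eq:new}
\#\{(v,\beta,s,y)\in I:\ y\ne y_s^v\}\le\frac{2B\nu_v}{\mu\eta}.
\end{equation}
If $2\nu_v/\mu>\eta$, the right side exceeds $B$, and any message in $\mathcal Y$ will do.

Now let $2\nu_v/\mu\le\eta$. The tester guarantees an accepted input within relative distance $\nu_v/\mu$ of $(\xi_v,\xi_v')$. Let $\mathbf y^v$ be its message. Each half of this input is within relative distance $2\nu_v/\mu\le\eta$ of the corresponding half of $(\xi_v,\xi_v')$. So $\xi_v'$ decodes to $\mathbf y^v$ and a valid signature, and hence $\mathbf y^v\in\mathcal Y$. Each link counted in \eqref{eq:new} occupies its own segment and contributes at least $\eta/B$ to the relative distance in the first half. This proves \eqref{eq:new}.

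\medskip
\noindent{\bf Step 4: The learner's sum rate.} Call a node {\it alive} if the assignment satisfies all constraints on its path from the root. Every node with a link in $I$ is alive. Consider a walk from the root that picks a uniformly random constraint at each node. It stops if the constraint is violated, and otherwise moves to the corresponding child, if there is one. It stops at an alive node $v$ because of a violation with probability $D^{-|v|}\nu_v$. These events are disjoint, so
\begin{equation}\label{eq:walk}
\sum_{v\text{ alive}}D^{-|v|}\nu_v\le1 .
\end{equation}

Split the links of $I$ at each node into those that agree with $\mathbf y^v$ and those that do not. Outside $\mathcal F$, \eqref{eq:new} and \eqref{eq:walk} give
\[
K\sum_{k\in I}g_{kk}\le\sum_vD^{-|v|}\max_{\beta,\ \mathbf y\in\mathcal Y}\sum_sX(v,\beta,s,y_s)+\frac{2B}{\mu\eta}\max_kX_{kk}.
\]
Condition on the keys and on $\mathcal Y$. Each maximum in the first sum ranges over $2^{O(t)}$ choices. Since $B=t^2$, its mean is $O(B)$ by \eqref{eq:max}. Also $\E\max_kX_{kk}=O(t)$. The right side therefore has mean $O(BL+Bt)=O(Bt)$.

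By \eqref{eq:labelvalue}, $K\,\OPT=\Omega(LBt)$. In particular $\sum_kg_{kk}/\OPT\le\sum_kX_{kk}$, whose second moment is $2^{O(t)}$. We use this bound and the Cauchy--Schwarz inequality on $\mathcal F$. Together with Lemma~\ref{l:round}, where $\E\Delta\le2/K$, this yields
\[
\E\Big[\frac{R(\bp;\bG)}{\OPT}\Big]\le O\Big(\frac1L\Big)+2^{O(t)}2^{-t^2/2}=O\Big(\frac{\log t}t\Big).
\]
The expectation includes the keys, so some key pair satisfies the same bound. Its network and its labeler prove the claim, because $t=\Theta(\log K)$. \qed

\end{document}
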